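# Global Minimization by a Randomly Perturbed Fixed-Step Gradient Method: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pogu and Souza de Cursi (1994) state that the fixed-step gradient method, perturbed by a truncated Gaussian vector of size $\sqrt{c/\log(n+d)}$, almost surely approaches the least value of a cost function on a ball. We show that this theorem is false as printed: for a quartic polynomial satisfying all its hypotheses, every trajectory from the origin is trapped near a local minimum. The conclusion becomes true when the truncation is applied to the new point instead of the Gaussian vector. For this corrected method, any $C^1$ cost function and any fixed step, we prove that the best value found converges almost surely to the minimum on the ball, under the original lower bound on $c$ and for any $d>1$. The proof consists of one density estimate and one telescoping sum.

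**Key words.** Global optimization, gradient method, Gaussian perturbation, expected improvement, counterexample.

## 1. Introduction

This note concerns the search for the least value $m$ of a $C^1$ function $J$ on the ball $B=\{x\in\mathbb R^N: |x|\le R\}$. The method proposed by Pogu and Souza de Cursi [8] has two stages:

- Start from a point $X_0\in B$.
- For $n\ge0$, put
$$X_{n+1}=Q(X_n)+\lambda_nZ_n, \tag{1}$$
where $Z_n$ is a standard Gaussian vector conditioned to lie in $B$, and
$$Q(x)=x-\mu\nabla J(x),\qquad \lambda_n=\sqrt{\frac{c}{\log(n+d)}}. \tag{2}$$

Their main result [8, Theorem 4.2] asserts that $\min_{i\le n}J(X_i)\to m$ almost surely (a.s.), under hypotheses recalled in Section 2. **That statement is false, so it cannot be proved as printed.** The perturbation in (1) has length at most $\lambda_nR$, which can be too small to leave a well of $J$. We give a counterexample. We then prove the same conclusion, with the same $Q$ and $\lambda_n$ and under weaker hypotheses, after one change: the Gaussian step is conditioned on $X_{n+1}\in B$ instead of $Z_n\in B$.

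Convergence of the best value in random search has a classical proof, given by Solis and Wets [11] and found in various forms in [2], [7], [8], [10]. One fixes a target set and bounds the conditional probability of entering it at each step. An infinite product, a recursion or a Borel–Cantelli lemma shows that the target is reached. One then shrinks the target through a countable family. The corrected theorem is within reach of that method, and we claim no novelty for the principle behind it. Our proof dispenses with these stages by summing the mean decreases of the best value.

The ingredients have precedents. The density estimate is the computation in [8], applied to a law for which it is valid. Mean decrease is a standard Lyapunov tool in stochastic search (see [9], [12]). The quantity we estimate is an expected improvement, a notion from Bayesian optimization [6], where the summability of improvements is used in [1]. Gaussian perturbations restricted to a compact set are treated in [3]. Trapping under bounded noise is also a familiar mechanism, used recently for subgradient methods with vanishing steps in [4], [5]. We know of no earlier counterexample to the theorem of [8].

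Section 2 describes the two perturbations. The counterexample is in Section 3 and the convergence proof is in Section 4, which can be read independently of Section 3. Section 5 lists methods covered by the proof. No cited result is used in any proof.

## 2. The Perturbed Gradient Method

### 2.1. NOTATION AND HYPOTHESES

Throughout, $J\in C^1(\mathbb R^N)$, the numbers $R,\mu,c$ are positive, and $d>1$. We write $\chi_B$ for the indicator of $B$, $\mathbb E$ for expectation, and $t^+=\max(t,0)$. Set
$$m=\min_BJ,\qquad \beta=\max_{x,y\in B}|y-Q(x)|,\qquad U_n=\min_{0\le i\le n}J(X_i).$$
The sequence $U_n$ is nonincreasing, and its limit is denoted by $U$. If all the $X_n$ lie in $B$, then $m\le U\le U_n\le\max_BJ$.

The hypotheses of [8], numbered (4.2), (17), (19) and (15) there, are the following. Our convergence proof will use only the bound on $c$.

**(H1)** There is $R_c\in(0,R)$ such that $(\nabla J(x),x)>0$ for $|x|\ge R_c$. One puts
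$$\alpha=\frac1{R^2}\min_{R_c\le|x|\le R}(\nabla J(x),x),\qquad a=\frac1R\max_B|\nabla J|.$$

**(H2)** The step $\mu$ and an auxiliary parameter $\varepsilon$ satisfy
$$0<\varepsilon<\alpha^2/a^2,\qquad R\sqrt{1-\varepsilon}>R_c+2,\qquad a^2\mu^2-2\alpha\mu+\varepsilon<0.$$
(In [8] the last inequality is written by placing $\mu$ between the roots of the quadratic.)

**(H3)** $c>\beta^2/2$ and $d>\exp\big(c/(1-\sqrt{1-\varepsilon})^2\big)$.

Theorem 4.2 of [8] claims that $U=m$ a.s. for the sequence (1) under (H1)–(H3).

### 2.2. THE TWO TRUNCATIONS

In (1), $Z_n$ is independent of $X_0,\dots,X_n$. Given the past, with $X_n=x$, the density of $X_{n+1}$ at $y$ is therefore proportional to
$$\chi_B\Big(\frac{y-Q(x)}{\lambda_n}\Big)\exp\Big(-\frac{|y-Q(x)|^2}{2\lambda_n^2}\Big). \tag{3}$$
This vanishes when $|y-Q(x)|>\lambda_nR$. The error in [8] is in its inequality (36), which treats the first factor of (3) as equal to $1$ for $x,y\in B$. The density for which this is legitimate is the one proportional to
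$$\chi_B(y)\exp\Big(-\frac{|y-Q(x)|^2}{2\lambda_n^2}\Big). \tag{4}$$
We call the Markov chain with transition density proportional to (4) the *corrected method*.

It costs nothing to treat a larger class, defined by an acceptance condition in the spirit of [11].

**(G)** All the $X_n$ lie in $B$. For each $n$ there is a standard Gaussian vector $G_n$, independent of $(X_0,\dots,X_n)$, such that the trial point $Y_n=Q(X_n)+\lambda_nG_n$ satisfies
$$Y_n\in B\ \Longrightarrow\ J(X_{n+1})\le J(Y_n).$$

The corrected method is obtained by drawing independent Gaussian trial points until one falls in $B$, and taking that point as $X_{n+1}$. This procedure stops a.s. and yields the density (4). It satisfies (G), with $G_n$ the first draw.

## 3. Trapping of the Original Sequence

**THEOREM 3.1.** *Let $N=1$, $R\ge200$, $R_c=4$ and*
$$J(x)=3x^4-16x^3+18x^2.$$
*Then (H1) holds, and there exist $\varepsilon,\mu,c,d$ satisfying (H2) and (H3). For every such choice and every sequence with $|Z_n|\le R$, the iteration (1) started at $X_0=0$ gives $U=0$, whereas $m=-27$.*

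*Proof.*

1. We have $J'(x)=xh(x)$ with $h(x)=12(1-x)(3-x)$. The critical values are $J(0)=0$, $J(1)=5$ and $J(3)=-27$, so $m=-27$. For $|x|\ge4$ we have $xJ'(x)=x^2h(x)\ge576$, with equality at $x=4$. Hence (H1) holds, and
$$\alpha=576/R^2<1,\qquad a\ge h(-R)>12.$$
The values $\mu=\alpha/a^2$ and $\varepsilon=\alpha^2/(2a^2)$ satisfy (H2). Taking $c$ and then $d$ large gives (H3).

2. Now take any parameters satisfying (H2) and (H3). The last inequality of (H2) gives $\mu<2\alpha/a^2<1/72$ and $\varepsilon<2\alpha\mu$. By (H3), $\lambda_n<1-\sqrt{1-\varepsilon}\le\varepsilon$. Therefore
$$|\lambda_nZ_n|<2\alpha\mu R=1152\,\mu/R<6\mu.$$

3. For $|x|\le\frac12$ we have $15\le h(x)\le63$, and so
$$|Q(x)|=|x|\,\big(1-\mu h(x)\big)\le\tfrac12-\tfrac{15}2\mu.$$
A perturbation of size at most $6\mu$ thus leaves the next point in $[-\frac12,\frac12]$. By induction, $|X_n|\le\frac12$ for all $n$. On this interval $J(x)=x^2(3x^2-16x+18)\ge0$. Since $J(X_0)=0$, we obtain $U=0$. ∎

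**REMARK.** The argument holds path by path, so it does not depend on the joint law of the $Z_n$. It also covers the variant in [8, Section 5] which keeps the best of several truncated perturbations, when (H2) and (H3) are imposed. It says nothing about the numerical experiments of [8], whose parameters do not satisfy (H3).

## 4. Convergence of the Corrected Sequence

**THEOREM 4.1.** *Let $J\in C^1(\mathbb R^N)$, $\mu>0$, $c\ge\beta^2/2$ and $d>1$. If the sequence $\{X_n\}$ satisfies (G), then $U=m$ a.s.*

*Proof.*

1. Let $g_n(x,\cdot)$ be the density of $Q(x)+\lambda_nG_n$, and put $\kappa=(2\pi\lambda_0^2)^{-N/2}$. Since $\lambda_n\le\lambda_0$ and $\beta^2\le2c$, we have, for $x,y\in B$,
$$g_n(x,y)=(2\pi\lambda_n^2)^{-N/2}\,(n+d)^{-|y-Q(x)|^2/(2c)}\ \ge\ \frac{\kappa}{n+d}. \tag{5}$$

2. By (G),
$$U_n-U_{n+1}=\big(U_n-J(X_{n+1})\big)^+\ \ge\ \chi_B(Y_n)\big(U_n-J(Y_n)\big)^+.$$
Take expectations, integrating first over $G_n$, which is independent of $(X_n,U_n)$. Then use (5) and $U_n\ge U$:
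$$\mathbb E(U_n-U_{n+1})\ \ge\ \mathbb E\int_B\big(U_n-J(y)\big)^+g_n(X_n,y)\,dy\ \ge\ \frac{\kappa}{n+d}\ \mathbb E\int_B\big(U-J(y)\big)^+dy. \tag{6}$$

3. The left sides of (6) telescope to a sum of at most $\max_BJ-m$, while $\sum_n1/(n+d)=\infty$. Hence $\int_B(U-J(y))^+dy=0$ a.s. The integrand is continuous and nonnegative, so it then vanishes on the whole ball. Evaluating it at a minimizer gives $U\le m$, and therefore $U=m$. ∎

The corrected method satisfies (G) by Section 2.2. We thus recover the conclusions announced in [8].

**COROLLARY 4.2.** *Assume (H1)–(H3), or merely $c\ge\beta^2/2$ and $d>1$. If $X_0\in B$ and the transition density (3) is replaced by (4), then the sequence remains in $B$ and $U=m$ a.s.*

## 5. Other Methods Covered by the Proof

Redrawing until the trial point falls in $B$ may be expensive. Let $\Pi$ be the Euclidean projection onto $B$, and let $X_0\in B$. The two methods below use a fixed number of fresh, independent Gaussian vectors at each step. Both satisfy (G), so $U=m$ a.s. whenever $c\ge\beta^2/2$ and $d>1$.

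### 5.1. PROJECTION

Put $X_{n+1}=\Pi(Y_n)$. Condition (G) holds because $X_{n+1}=Y_n$ when $Y_n\in B$.

### 5.2. BEST OF SEVERAL TRIALS

Fix $k\ge1$. Draw standard Gaussian vectors $G_{n,1},\dots,G_{n,k}$ and put $G_{n,0}=0$. Among the points $\Pi\big(Q(X_n)+\lambda_nG_{n,i}\big)$, $0\le i\le k$, let $X_{n+1}$ be the first at which $J$ is least. Condition (G) holds with $G_n=G_{n,1}$. This is the corrected counterpart of the algorithm in [8, Section 5].

## 6. Concluding Remarks

In [8], the truncation of $Z_n$ serves to keep the sequence in $B$, but it also removes the long jumps on which convergence depends. Truncating the new point keeps both properties. Boundedness then holds by construction, and (H1), (H2) and the large lower bound on $d$ are no longer needed. The proof of Theorem 4.1 uses only that $J$ is continuous and that $Q$ is measurable and bounded on $B$.

As in [8], the conclusion concerns the best value found and not the last iterate. The Appendix shows that the printed theorem is not repaired by assuming convexity, nor by simply removing the truncation. It also shows that Theorem 4.1 needs some lower bound on $c$. We do not claim that $\beta^2/2$ is the best such bound.

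## Appendix

### A1. CONVEXITY DOES NOT REPAIR THE PRINTED THEOREM

In any dimension, take $J(x)=|x|^{3/2}$, $R_c=1$ and $R=4$. Then (H1) holds, with $\alpha=3/32$ and $a=3/4$, and (H2) holds for $\mu=1/6$ and $\varepsilon=1/128$. Put $s=3\mu/4$. On the shell $K=\{s^2/4\le|x|\le9s^2/4\}\subset B$,
$$|Q(x)|=s^2-\big(\sqrt{|x|}-s\big)^2\in[3s^2/4,\ s^2].$$
Choose $c$ and $d$ satisfying (H3), with $d$ so large that $\lambda_0R\le s^2/2$. Then the sequence (1) started in $K$ stays in $K$, and $U\ge s^3/8>0=m$.

### A2. CONFINEMENT AND A LOWER BOUND ON $c$ ARE NEEDED

Take $J$, $R$, $\mu$ and $X_0=0$ as in Theorem 3.1, and let the $G_n$ be independent standard Gaussian variables. We use the bound $P(|G_n|>t)\le2e^{-t^2/2}$. We also use the fact that independent events $A_n$ with $P(A_n)>0$ and $\sum_n(1-P(A_n))<\infty$ occur simultaneously with positive probability.

1. Suppose there is no confinement, so that $X_{n+1}=Q(X_n)+\lambda_nG_n$. Since $Q$ is cubic, there is $L\ge4$ such that $|Q(x)|\ge3|x|$ for $|x|\ge L$. With positive probability, $\lambda_0|G_0|\ge L$ and $\lambda_n|G_n|\le2^{n-1}L$ for all $n\ge1$. On this event, induction gives $|X_n|\ge2^{n-1}L$ for $n\ge1$. As $J(x)>0$ for $|x|\ge4$, we get $U=0>m$. This holds for every $c>0$ and $d>1$.

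2. Consider the method of Section 5.1 with $c<18\mu^2$ and $d>1$. The bounds
$$P(\lambda_n|G_n|>6\mu)\le2(n+d)^{-18\mu^2/c}$$
are summable. Hence, with positive probability, every perturbation has size at most $6\mu$. Step 3 of the proof of Theorem 3.1 then gives $U=0>m$.

## References

1. Bull, A. D. (2011), Convergence rates of efficient global optimization algorithms, *J. Mach. Learn. Res.* **12**, 2879–2904.
2. Engquist, B., Ren, K., and Yang, Y. (2022), An algebraically converging stochastic gradient descent algorithm for global optimization, arXiv:2204.05923.
3. Gelfand, S. B. and Mitter, S. K. (1991), Simulated annealing type algorithms for multivariate optimization, *Algorithmica* **6**, 419–436.
4. Li, J. (2026), Nonminimizing attraction of stochastic subgradient methods on semialgebraic functions, arXiv:2610.11298.
5. Li, S. and Hu, J. (2026), Stochastic subgradient descent at sharply repulsive points: a bounded noise counterexample and Gaussian noise avoidance, arXiv:2610.07777.
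6. Mockus, J., Tiesis, V., and Žilinskas, A. (1978), The application of Bayesian methods for seeking the extremum, in *Towards Global Optimisation 2*, North-Holland, Amsterdam, 117–129.
7. Noonan, J. and Zhigljavsky, A. (2022), Improving exploration strategies in large dimensions and rate of convergence of global random search algorithms, arXiv:2208.11542.
8. Pogu, M. and Souza de Cursi, J. E. (1994), Global optimization by random perturbation of the gradient method with a fixed parameter, *J. Global Optim.* **5**, 159–180.
9. Rudolph, G. (1994), Convergence of non-elitist strategies, *Proc. First IEEE Conference on Evolutionary Computation*, 63–66.
10. Rudolph, G. (1996), Convergence of evolutionary algorithms in general search spaces, *Proc. Third IEEE Conference on Evolutionary Computation*, 50–54.
11. Solis, F. J. and Wets, R. J.-B. (1981), Minimization by random search techniques, *Math. Oper. Res.* **6**(1), 19–30.
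12. Tarłowski, D. (2011), Sufficient conditions for the convergence of non-autonomous stochastic search for a global minimum, *Univ. Iagel. Acta Math.* **49**.
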